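\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{microtype}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\epsagn}{\varepsilon_{\mathrm{agn}}}
\newcommand{\miss}{\operatorname{miss}}
\newcommand{\Bin}{\operatorname{Bin}}

\title{The Exact Rate of Agnostic Direct Sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hanneke, Moran, and Waknine posed the problem of expressing the agnostic PAC
learning curve of a direct sum $C^r$ through that of $C$. More, Das, and Gupta
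found two classes with equal single-instance rates and different direct-sum
rates. We determine the direct-sum rate of every class up to universal constants.
Let $|C|\geq2$. If distinct members of $C$ disagree at every point, then
$\epsagn(n\mid C^r)\asymp n^{-1/2}$. In every other case
$\epsagn(n\mid C^r)\asymp\epsagn(\lceil n/r\rceil\mid C)$. The main step is to
show that a class of Natarajan dimension $\nu$ and DS dimension $d$ has agnostic
learning curve of order $\min\{1,\sqrt{\nu/n}+d/n\}$. This removes all logarithmic
factors from the known upper bounds for agnostic multiclass learning.
\end{abstract}

\section{Introduction}

Given concept classes $C_i\subseteq\Y_i^{\X_i}$ for $1\leq i\leq r$, the direct sum
$C_1\otimes\cdots\otimes C_r$ consists of the maps
\[
  (x_1,\ldots,x_r)\longmapsto\bigl(c_1(x_1),\ldots,c_r(x_r)\bigr),
  \qquad c_i\in C_i.
\]
It is written $C^r$ when every factor equals $C$. Hanneke, Moran, and
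Waknine~\cite{HMW24} asked how the agnostic learning curve $\epsagn(n\mid C^r)$
scales with $\epsagn(n\mid C)$ and $r$. More, Das, and Gupta~\cite{MDG26} computed
it for two classes on $\{0,1\}$, both with single-instance rate $n^{-1/2}$. The
pair of constant functions has direct-sum rate $n^{-1/2}$, whereas the pair formed
by zero and the identity has direct-sum rate $\min\{1,\sqrt{r/n}\}$.

We answer the question for all $C$, $n$, and $r$. The first example belongs to an
exceptional family, the classes in which two distinct concepts never agree. Outside
this family the single-instance curve does determine the direct-sum curve: taking
$r$ copies has the same effect as dividing the sample size by $r$.

A direct sum is a multiclass problem even when its factors are binary, so the proof
needs sharp multiclass rates. In terms of the Natarajan dimension $\nu$ and the DS
dimension $d$, the work of Cohen et al.~\cite{CEH25} and Pabbaraju~\cite{Pab26}
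gives the rate $\sqrt{\nu/n}+d/n$ up to polylogarithmic factors. Such factors are
also present in the transductive bound of Dewasurendra~\cite{Dew26} and in the
optimistic bound of Li, Han, Jiang, and Gao~\cite{LHJG26}, which involves
$\nu\log^3n$ and $d\log^2n$. With $k$ labels, uniform convergence gives
$\sqrt{\nu\log k/n}$~\cite{DSBS15}, but for a direct sum $k$ is exponential in $r$.
Zou~\cite{Zou26} recently obtained the sharp agnostic rate for binary partial
concept classes by chaining, and Alon, Hanneke, Moran, and Waknine~\cite{AHMW26}
combined chaining with covers of partial classes to prove optimal uniform
convergence bounds. We are not aware of an earlier bound for general multiclass
classes that is sharp up to a constant factor. We prove one, and the direct-sum
theorem follows from it.

\section{Preliminaries}\label{sec:preliminaries}

Domains and label spaces are nonempty. We take them to be countable in order to
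avoid questions of measurability; no bound depends on their size. A learning rule
is a deterministic map $A:(\X\times\Y)^*\to\Y^\X$, possibly improper. For a
distribution $D$ on $\X\times\Y$ and a class $H\subseteq\Y^\X$, put
\[
  L_D(h)=\Prb_{(x,y)\sim D}(h(x)\neq y),\qquad
  L_D(H)=\inf_{h\in H}L_D(h),\qquad
  L_{D,n}(A)=\E_{S\sim D^n}L_D(A(S)),
\]
and, as in~\cite{HMW24,MDG26},
\[
  \epsagn(n\mid H)=\inf_A\sup_D\bigl(L_{D,n}(A)-L_D(H)\bigr).
\]
For a direct sum, a prediction counts as correct only if all its components are
correct. The notation $a\lesssim b$ means $a\leq Kb$ for a universal constant $K$,
and $a\asymp b$ means $a\lesssim b\lesssim a$. In particular, the constants never
depend on the class. We write $z_i=(x_i,y_i)$ for labeled examples and $z_{-i}$ for
a sequence $z$ with its $i$th entry deleted. A sequence or a finitely supported
distribution is \emph{realizable} if one member of $H$ labels all of it correctly.

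A \emph{cube} of dimension $m$ is a set $\prod_{i=1}^m\{a_i,b_i\}\subseteq\Y^m$ with
$a_i\neq b_i$. A \emph{pseudo-cube} is a finite nonempty set $W\subseteq\Y^m$ such
that, for every $w\in W$ and every $i$, some member of $W$ differs from $w$ exactly
in coordinate $i$. The Natarajan dimension $\nu(H)$ is the supremum of the $m$ for
which some trace $\{(h(x_1),\ldots,h(x_m)):h\in H\}$ contains a cube. The DS
dimension $d(H)$~\cite{DS14} is defined in the same way with pseudo-cubes. If
$|H|\geq2$, then $1\leq\nu(H)\leq d(H)$. A \emph{menu} of size at most $k$ is a map
$\mu$ that assigns to each $x$ a set $\mu(x)$ of at most $k$ labels. Functions are
regarded as menus of size one.

We rely on two results about realizable learning. The first is Pabbaraju's density
theorem combined with the one-inclusion algorithm.

\begin{lemma}[\cite{Pab26,DS14}]\label{lem:oig}
If $d=d(H)<\infty$, there is a rule $B$, invariant under reordering of its input,
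such that every realizable sequence $z$ has at most $d$ indices $i$ with
$B(z_{-i})(x_i)\neq y_i$. In particular, $L_{Q,s}(B)\leq d/s$ for every realizable
$Q$ and every $s\geq1$.
\end{lemma}

\begin{lemma}[Learning from a menu; \cite{BCDMY22}]\label{lem:given-menu}
There is a universal integer $K_0$ with the following property. For every class $H$
and every menu $\mu$ of size at most $k$, where $k\geq2$, there is a rule $B_\mu$
such that
\[
  L_{Q,s}(B_\mu)\leq\frac{K_0\,\nu(H)\log_2k}{s}
\]
for all $s\geq1$ and all realizable $Q$ supported on $\{(x,y):y\in\mu(x)\}$.
\end{lemma}

\section{Main result}\label{sec:main}

Call a class $C$ \emph{separated} if $c(x)\neq c'(x)$ for all distinct $c,c'\in C$
and all $x\in\X$.

\begin{theorem}[Direct-sum dichotomy]\label{thm:main}
Let $C$ be a concept class with at least two members, and let $n,r\geq1$. If $C$ is
separated, then
\begin{equation}\label{eq:separated}
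  \epsagn(n\mid C^r)\asymp\frac1{\sqrt n}\asymp\epsagn(n\mid C).
\end{equation}
If $C$ is not separated, then
\begin{equation}\label{eq:generic}
  \epsagn(n\mid C^r)
  \asymp\min\left\{1,\sqrt{\frac{r\,\nu(C)}n}+\frac{r\,d(C)}n\right\}
  \asymp\epsagn\bigl(\lceil n/r\rceil\bigm| C\bigr).
\end{equation}
\end{theorem}

Among binary classes with at least two members, only the pairs $\{f,1-f\}$ are
separated. Every other such class has direct-sum rate
$\min\{1,\sqrt{r\operatorname{VC}(C)/n}\}$. The theorem of~\cite{MDG26} consists of
one instance of~\eqref{eq:separated} and one instance of~\eqref{eq:generic}. The
substance of Theorem~\ref{thm:main} lies in the case $r=1$, which we state
separately.

\begin{theorem}[Agnostic multiclass rate]\label{thm:single}
For every class $H$ with at least two members and every $n\geq1$,
\[
  \epsagn(n\mid H)\asymp
  \min\left\{1,\sqrt{\frac{\nu(H)}n}+\frac{d(H)}n\right\}.
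\]
\end{theorem}

The lower bound here is known~\cite{DS14,DSBS15,CEH25}; our contribution is the
upper bound. Section~\ref{sec:dimensions} derives Theorem~\ref{thm:main} from
Theorem~\ref{thm:single}. Sections~\ref{sec:covers}--\ref{sec:single} prove
Theorem~\ref{thm:single}, and Section~\ref{sec:confidence} gives its
high-probability form.

\subsection{Dimensions of direct sums}\label{sec:dimensions}

Dimension estimates for two factors go back to~\cite{HMW24}. With many factors one
cannot afford to lose one dimension in each, and this is where separated classes
enter. The lower bound below uses pseudo-cubes with an anchor point, a device that
also appears in work on bandit feedback~\cite{ZYW26}.

\begin{proposition}\label{prop:dimensions}
Let $H=C_1\otimes\cdots\otimes C_r$ with every $|C_i|\geq2$, and let $I$ be the set
of $i$ for which $C_i$ is not separated. Then
\[
  \nu(H)\asymp1+\sum_{i\in I}\nu(C_i),
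  \qquad
  d(H)\asymp1+\sum_{i\in I}d(C_i).
\]
\end{proposition}

\begin{proof}
A separated class has no two-dimensional pseudo-cube in its traces, so both its
dimensions are at most one. A direct sum of separated classes is separated, so the
factors outside $I$ can be merged into a single separated factor. For the upper
bounds it therefore suffices to show that arbitrary factors satisfy
\[
  \nu(H)\leq\sum_i\nu(C_i),\qquad d(H)\leq2\sum_id(C_i).
\]
Suppose a trace of $H$ contains a cube. Assign each of its points to a component
$i$ in which the two labels at that point differ. On the $i$th components of the
points assigned to $i$, the trace of $C_i$ contains a cube. This gives the first
inequality. For the second, run the rule of Lemma~\ref{lem:oig} in each component.
The combined rule makes at most $\sum_id(C_i)$ leave-one-out mistakes on any
realizable sequence. On the other hand, if $w$ is uniform in an $m$-dimensional
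pseudo-cube, then given $w_{-t}$ the coordinate $w_t$ is uniform on at least two
values. Every rule thus makes at least $m/2$ leave-one-out mistakes on average.

We prove the lower bound for $d(H)$. The proof for $\nu(H)$ is identical, with cubes
in place of pseudo-cubes. For each $i\in I$ we claim that there are a point
$x_{i,0}$ and a label $y_{i,0}$ such that the subclass
$\{c\in C_i:c(x_{i,0})=y_{i,0}\}$ realizes a pseudo-cube $W_i$ on points
$x_{i,1},\ldots,x_{i,m_i}$, where $m_i\geq d(C_i)/2$. (If $d(C_i)=\infty$, we ask
that $m_i$ be arbitrarily large.) When $d(C_i)\geq2$, fix one coordinate of a
pseudo-cube at a value that it takes. The slice is a pseudo-cube of dimension one
less. When $d(C_i)=1$, take two concepts that agree at one point and disagree at
another. They exist because $C_i$ is not separated. This proves the claim.

For $i\notin I$, fix any point $x_{i,0}$ and any one concept of $C_i$. For $i\in I$
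and $1\leq t\leq m_i$, form the point whose $i$th component is $x_{i,t}$ and whose
$l$th component is $x_{l,0}$ for $l\neq i$. As the factors range over the chosen
subclasses, only the $i$th component of the label of this point varies. Hence the
trace of $H$ on these points contains $\prod_{i\in I}W_i$, up to a renaming of the
labels in each coordinate. This product is a pseudo-cube, so
$d(H)\geq\sum_{i\in I}m_i$. Finally, $d(H)\geq1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} from Theorem~\ref{thm:single}]
With Proposition~\ref{prop:dimensions} we obtain, even for unequal factors,
\begin{equation}\label{eq:unequal}
  \epsagn(n\mid C_1\otimes\cdots\otimes C_r)\asymp
  \min\left\{1,\sqrt{\frac{1+\sum_{i\in I}\nu(C_i)}n}
  +\frac{\sum_{i\in I}d(C_i)}n\right\}.
\end{equation}
The case $I=\emptyset$ gives~\eqref{eq:separated}, and the case
$I=\{1,\ldots,r\}$ gives the first relation in~\eqref{eq:generic}. For the second,
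apply Theorem~\ref{thm:single} to $C$ at sample size $\lceil n/r\rceil$. If
$n\geq r$, this size lies between $n/r$ and $2n/r$. If $n<r$, both sides are of
order one.
\end{proof}

\subsection{One-sided covers}\label{sec:covers}

Unless stated otherwise, $H$ is now a fixed class with dimensions
$1\leq\nu\leq d<\infty$. Let $P$ be a finitely supported distribution on
$\X\times\Y$ and let $h\in H$. For a menu $\mu$, define
\[
  \miss(\mu)=\Prb_{(x,y)\sim P}\bigl(h(x)=y\text{ and }y\notin\mu(x)\bigr).
\]
The procedures below receive independent examples from $P$ and make finitely many
random choices, each from a finite set. They know neither $P$ nor $h$, and their
guarantees hold for every $P$ and $h$.

\begin{proposition}\label{prop:covers}
There is a universal constant $K_1$ such that, for every integer $j\geq1$, some
procedure uses at most $K_1(d+\nu j^5)2^j$ examples and returns a finite nonempty
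class $F_j\subseteq\Y^\X$ with
\[
  \log|F_j|\leq K_1\nu j^5,
  \qquad
  \E\min_{f\in F_j}\miss(f)\leq8\cdot2^{-j}.
\]
\end{proposition}

The powers of $j$ that multiply $\nu$ will be harmless. What matters is that $d$
does not affect the size bound and enters the number of examples only as $d2^j$.

The quantity $\miss$, and the plan of passing from a finite cover to a menu by
multiplicative weights, are due to Cohen et al.~\cite{CEH25}. Running a realizable
learner on all subsamples is the method of~\cite{DMY16,HKLM22}. We use it in the
following form.

\begin{lemma}\label{lem:step}
Let $Z\subseteq\X\times\Y$, $1\leq s\leq m$, and $\beta\geq0$. Suppose that
$L_{Q,s}(A)\leq\beta$ for every finitely supported distribution $Q$ on $Z$. If
$g:\X\times\Y\to[0,1]$ vanishes outside $Z$, then
\[
  \E_{S\sim P^m}\min_T\,
  \E_P\bigl[g(x,y)\one\{A(T)(x)\neq y\}\bigr]
  \leq\beta\,\E_Pg+\frac sm,
\]
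where $T$ ranges over the subsequences of $S$ of length $s$.
\end{lemma}

\begin{proof}
Put $w=\E_Pg$; we may assume $w>0$. Accept each example $z$ of $S$ independently
with probability $g(z)$. Given that at least $s$ examples are accepted, the first
$s$ of them are independent with law $Q=gP/w$. Taking these as $T$ makes the inner
expectation equal to $wL_Q(A(T))$, whose mean is at most $\beta w$. If fewer are
accepted, bound the inner expectation by $w$. This case contributes at most
\[
  \sum_{i<s}w\,\Prb(\Bin(m,w)=i)
  =\sum_{i<s}\frac{i+1}{m+1}\,\Prb(\Bin(m+1,w)=i+1)\leq\frac sm.\qedhere
\]
\end{proof}

The next lemma avoids a logarithmic loss in the number of examples by running
multiplicative weights with a very large multiplier. The loss is transferred to the
size of the menu.

\begin{lemma}\label{lem:menu}
For every $j\geq1$, some procedure uses at most $17d2^j$ examples and returns a menu
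$\mu$ of size at most $2^{20j^2}$ with $\E\miss(\mu)\leq2\cdot2^{-j}$.
\end{lemma}

\begin{proof}
Let $s=4d$ and let $B$ be the rule of Lemma~\ref{lem:oig}. Draw blocks
$S_1,\ldots,S_j$ with $|S_i|=2^{i+1}s$, which takes at most $16d2^j$ examples. Let
$\Phi$ be the family of all menus
\[
  x\longmapsto\{B(T_1)(x),\ldots,B(T_j)(x)\},
\]
where $T_i$ is a subsequence of $S_i$ of length $s$. Then
\[
  |\Phi|\leq\prod_{i=1}^j(e2^{i+1})^s\leq2^{16dj^2}.
\]
For the analysis, choose $T_1,\ldots,T_j$ in turn. Let $g_i$ be the indicator that
$h(x)=y$ and that none of $B(T_1),\ldots,B(T_i)$ predicts $y$ at $x$. Let $T_i$ be a
minimizer in Lemma~\ref{lem:step} for the function $g_{i-1}$, with $Z$ the graph of
$h$ and $\beta=1/4$. Since $g_{i-1}$ is independent of $S_i$, the numbers
$u_i=\E[\E_Pg_i]$ satisfy $u_0\leq1$ and $u_i\leq u_{i-1}/4+2^{-i-1}$. By induction,
$u_i\leq2^{-i}$. So there is a menu $\phi^\star\in\Phi$, determined by the blocks,
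$P$, and $h$, with $\E\miss(\phi^\star)\leq2^{-j}$.

Now draw $m=d2^j$ fresh examples $z_1,\ldots,z_m$, and set
\[
  \lambda=2^{18j^2},\qquad\tau=2^{-j}/\lambda.
\]
Give each $\phi\in\Phi$ initial weight one. Before round $t$, define the menu $\mu_t$
by putting $y\in\mu_t(x)$ when the menus $\phi$ with $y\in\phi(x)$ carry at least a
$\tau$ fraction of the current total weight. Each $\phi$ has size at most $j$, so
$\mu_t$ has size at most $j/\tau\leq2^{20j^2}$. In round $t$, if
$y_t\notin\mu_t(x_t)$, multiply by $\lambda$ the weight of every $\phi$ with
$y_t\in\phi(x_t)$. Otherwise leave the weights unchanged.

A round multiplies the total weight by at most $1+\lambda\tau=1+2^{-j}$. The final
total is therefore at most $|\Phi|e^d\leq\lambda^d$, and the weight of $\phi^\star$
is multiplied at most $d$ times. Hence
\[
  \sum_{t=1}^m\one\{h(x_t)=y_t\notin\mu_t(x_t)\}
  \leq d+\sum_{t=1}^m\one\{h(x_t)=y_t\notin\phi^\star(x_t)\}.
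\]
Both $\mu_t$ and $\phi^\star$ are independent of $z_t$. Taking expectations and
dividing by $m$ gives
\[
  \frac1m\sum_{t=1}^m\E\miss(\mu_t)\leq\frac dm+\E\miss(\phi^\star)\leq2\cdot2^{-j}.
\]
The procedure returns $\mu_t$ for a uniformly random $t$.
\end{proof}

It remains to boost inside the menu. We cap the boosting weights, as
in~\cite{DW00}.

\begin{proof}[Proof of Proposition~\ref{prop:covers}]
Obtain $\mu$ from Lemma~\ref{lem:menu} and condition on it. Put
\[
  Z=\{(x,y):h(x)=y\in\mu(x)\},\qquad s=40K_0\nu j^3,\qquad m=2j\,2^js.
\]
By Lemma~\ref{lem:given-menu}, the rule $B_\mu$ satisfies the hypothesis of
Lemma~\ref{lem:step} with $\beta=1/(2j)$. Draw $2j$ fresh blocks of $m$ examples
each. Let $F_j$ consist of the pointwise plurality votes of
$B_\mu(T_1),\ldots,B_\mu(T_{2j})$, where $T_i$ is a subsequence of length $s$ of the
$i$th block and ties are broken in a fixed way. The blocks contain
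$160K_0\nu j^52^j$ examples, and
\[
  \log|F_j|\leq2js\log(em/s)\lesssim\nu j^5.
\]

Again choose the $T_i$ in turn. Let $b_i(x,y)$ count the indices $l\leq i$ with
$B_\mu(T_l)(x)\neq y$, and put $g_i=\one_Z\min\{1,2^{b_i-j}\}$. Then
\[
  g_i(x,y)\leq g_{i-1}(x,y)+g_{i-1}(x,y)\one\{B_\mu(T_i)(x)\neq y\}.
\]
Let $T_i$ be a minimizer in Lemma~\ref{lem:step} for $g_{i-1}$. The numbers
$u_i=\E[\E_Pg_i\mid\mu]$ satisfy $u_0\leq2^{-j}$ and
\[
  u_i\leq\Bigl(1+\frac1{2j}\Bigr)u_{i-1}+\frac{2^{-j}}{2j},
\]
so $u_{2j}\leq2e\cdot2^{-j}\leq6\cdot2^{-j}$. If the resulting vote $f$ errs at a
point of $Z$, then $b_{2j}\geq j$ and $g_{2j}=1$ there. Thus
$\miss(f)\leq\miss(\mu)+\E_Pg_{2j}$, and taking expectations finishes the proof.
\end{proof}

\subsection{Chaining of one-sided covers}\label{sec:chaining}

Ordinary chaining does not apply to the classes $F_j$. Good approximations
$f_{j-1}$ and $f_j$ are close where $h$ is correct, but they may disagree everywhere
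else. We deal with this by discounting the reward of the chain $f_1(x),f_2(x),\ldots$
each time it changes label. The discount pays for the variance of the increments,
and it costs little where $h$ is correct. For chaining in sequential prediction
see~\cite{CL99}, and for the minimax method with quadratic offsets see~\cite{RS14}.

\begin{proposition}\label{prop:chaining}
Fix points $x_1,\ldots,x_N$, finite nonempty classes
$F_1,\ldots,F_J\subseteq\Y^\X$, and numbers $\eta_1,\ldots,\eta_J\in(0,1/2]$. Put
$\ell_j=\sum_{i\leq j}\log|F_i|$. There is a finite mixture of deterministic
strategies, each predicting $\widehat y_t$ from $y_1,\ldots,y_{t-1}$, such that for
all $y\in\Y^N$, all $U\subseteq\{1,\ldots,N\}$, and all choices of $f_j\in F_j$,
\[
  \E\sum_{t=1}^N\one\{\widehat y_t=y_t\}
  \geq|U|-a_J-\sum_{j=1}^J\left(2\eta_j(a_{j-1}+a_j)+\frac{\ell_j}{\eta_j}\right),
\]
where $a_0=|U|$ and $a_j=|\{t\in U:f_j(x_t)\neq y_t\}|$ for $j\geq1$.
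\end{proposition}

\begin{proof}
Let $V$ be the finite set of labels taken by members of $\bigcup_jF_j$ on
$x_1,\ldots,x_N$. We predict only labels in $V$ and treat all other labels as a
single symbol $\bot$. For a chain $f=(f_1,\ldots,f_J)$, let $\chi_{1,t}=1$ and
$\chi_{j,t}=\one\{f_j(x_t)\neq f_{j-1}(x_t)\}$ for $j\geq2$. Set $\theta_{0,t}=1$ and
$g_{0,t}=0$, and for $j\geq1$ and $v\in V\cup\{\bot\}$ define
\[
  \theta_{j,t}=\theta_{j-1,t}(1-2\eta_j\chi_{j,t}),\qquad
  g_{j,t}(v)=\theta_{j,t}\one\{f_j(x_t)=v\},\qquad
  \Delta_{j,t}=g_{j,t}-g_{j-1,t}.
\]
The function $\Delta_{j,t}$ depends on the chain only through $f_1,\ldots,f_j$. It is
zero when $\chi_{j,t}=0$. Otherwise it is supported on at most two labels of $V$,
and $|\Delta_{j,t}|\leq\theta_{j-1,t}\leq1$.

We claim that some mixture satisfies, for every $y$,
\begin{equation}\label{eq:game}
  \max_f\sum_tg_{J,t}(y_t)-\E\sum_t\one\{\widehat y_t=y_t\}
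  \leq\sum_j\frac{\ell_j}{\eta_j}.
\end{equation}
There are finitely many sequences $y\in(V\cup\{\bot\})^N$ and finitely many
deterministic strategies. By the minimax theorem, it suffices to find, for each
distribution of $y$, a strategy for which~\eqref{eq:game} holds on average over $y$.
Let $q_t$ be the conditional law of $y_t$ given $y_1,\ldots,y_{t-1}$, and write
$q_t[\cdot]$ for expectation under $q_t$. Predict a label attaining
$q_t^\star=\max_{v\in V}q_t(v)$. The expected number of correct predictions is
$\E\sum_tq_t^\star$.

For every chain, the description of $\Delta_{j,t}$ gives
\[
  \eta_jq_t[\Delta_{j,t}^2]
  \leq2\eta_j\chi_{j,t}\theta_{j-1,t}\,q_t^\star
  =(\theta_{j-1,t}-\theta_{j,t})\,q_t^\star.
\]
Also $\sum_jq_t[\Delta_{j,t}]=q_t[g_{J,t}]\leq\theta_{J,t}q_t^\star$. These bounds
telescope to
\begin{equation}\label{eq:telescope}
  \sum_{j=1}^J\bigl(q_t[\Delta_{j,t}]+\eta_jq_t[\Delta_{j,t}^2]\bigr)\leq q_t^\star.
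\end{equation}
Define
\[
  M_j(f)=\sum_{t=1}^N
  \bigl(\Delta_{j,t}(y_t)-q_t[\Delta_{j,t}]-\eta_jq_t[\Delta_{j,t}^2]\bigr).
\]
Since $e^u\leq1+u+u^2$ for $|u|\leq1$, we have
$q_t[e^{\eta_j\Delta_{j,t}}]\leq
\exp(\eta_jq_t[\Delta_{j,t}]+\eta_j^2q_t[\Delta_{j,t}^2])$. Successive conditioning
yields $\E e^{\eta_jM_j(f)}\leq1$ for each fixed chain. There are $e^{\ell_j}$
choices of $(f_1,\ldots,f_j)$, so Jensen's inequality gives
$\E\max_fM_j(f)\leq\ell_j/\eta_j$. By~\eqref{eq:telescope},
\[
  \max_f\sum_tg_{J,t}(y_t)\leq\sum_tq_t^\star+\sum_j\max_fM_j(f).
\]
Taking expectations proves the claim.

Finally, fix $y$, $U$, and a chain. We have $g_{J,t}(y_t)\geq0$ for $t\notin U$,
while for $t\in U$ we use
\[
  g_{J,t}(y_t)\geq1-\one\{f_J(x_t)\neq y_t\}-\sum_j2\eta_j\chi_{j,t}.
\]
Two functions that disagree at $x_t$ cannot both predict $y_t$. Hence
$\sum_{t\in U}\chi_{j,t}\leq a_{j-1}+a_j$ for $j\geq2$, and the same holds for $j=1$
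because $a_0=|U|$. Substituting into~\eqref{eq:game} completes the proof.
\end{proof}

\subsection{The learning curve of a single class}\label{sec:single}

Write
\[
  \gamma_n=\sqrt{\frac\nu n}+\frac dn.
\]
A \emph{soft rule} assigns to a sample $S$ and a point $x$ a finitely supported
distribution $p(\cdot\mid S,x)$ on $\Y$. It is \emph{symmetric} if the order of $S$
is irrelevant. We first prove a leave-one-out bound, which removes the logarithms in
the transductive model as well.

\begin{proposition}\label{prop:loo}
There are a universal constant $K$ and a symmetric soft rule $p$ such that, for all
$n\geq1$, all $z\in(\X\times\Y)^n$, and all $h\in H$,
\[
  \frac1n\sum_{i=1}^np(y_i\mid z_{-i},x_i)
  \geq\frac1n\sum_{i=1}^n\one\{h(x_i)=y_i\}-K\gamma_n.
\]
\end{proposition}

\begin{proof}
There is a universal $K_2\geq1$ such that, for every $J\geq1$, the procedures of
Proposition~\ref{prop:covers} for $j=1,\ldots,J$ together use at most
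$K_2(d2^J+\nu4^J)$ examples. Let $J$ be the largest integer with
\[
  K_2(d2^J+\nu4^J)\leq n/2.
\]
Maximality gives $2^{-J}\lesssim\gamma_n$. If $J\leq0$, any rule will do for a large
enough $K$. Assume $J\geq1$, and set $\eta_j=\frac12\sqrt{2^j\nu/n}$ for
$1\leq j\leq J$. These numbers are at most $1/2$.

Let $P$ be the empirical distribution of $z$, and consider the following experiment.
Draw $\lfloor n/2\rfloor$ indices independently and uniformly from
$\{1,\ldots,n\}$. The corresponding examples are independent draws from $P$, and we
use them to build $F_1,\ldots,F_J$. At least $N=\lceil n/2\rceil$ indices were not
drawn. Among those, choose a uniformly random sequence $i_1,\ldots,i_N$ of distinct
indices. Run the predictor of Proposition~\ref{prop:chaining} on
$z_{i_1},\ldots,z_{i_N}$.

Apply its guarantee with $U=\{t:h(x_{i_t})=y_{i_t}\}$ and with $f_j$ a minimizer of
$\miss$ over $F_j$. By symmetry each $i_t$ is uniform on $\{1,\ldots,n\}$, so
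$\E|U|=N(1-L_P(h))$. The $i_t$ are distinct, so $a_j\leq n\miss(f_j)$ for $j\geq1$.
Thus $\E a_j\leq8n2^{-j}$, and this also holds for $j=0$. Since
$\ell_j\leq K_1\nu j^6$,
\begin{align}
  N(1-L_P(h))-\E\sum_{t=1}^N\one\{\widehat y_t=y_{i_t}\}
  &\leq8n2^{-J}+\sqrt{\nu n}\sum_{j\geq1}(24+2K_1j^6)2^{-j/2}\notag\\
  &\lesssim N\gamma_n.\label{eq:experiment}
\end{align}

Now take $t$ uniform in $\{1,\ldots,N\}$, independently of everything else, and let
$p_i$ be the law of $\widehat y_t$ conditional on $i_t=i$. It is finitely supported.
The law of the indices does not depend on $z$, and on the event $i_t=i$ the
prediction $\widehat y_t$ is computed without reading $y_i$. So $p_i$ is a function
of $z_{-i}$ and $x_i$ alone. As $i_t$ is uniform, \eqref{eq:experiment} says that
\[
  \frac1n\sum_{i=1}^np_i(y_i)=\Prb(\widehat y_t=y_{i_t})\geq1-L_P(h)-K\gamma_n.
\]
To define $p(\cdot\mid S,x)$ for $|S|=n-1$, arrange the entries of $S$ and the point
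$x$ in a uniformly random order and use $p_i$, where $i$ is the position of $x$. This
rule is symmetric. Averaging the last inequality over all reorderings of $z$ proves
the proposition.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:single}]
For the upper bound we may assume $d<\infty$ and $n\geq2$. Let $S$ consist of the
first $m=\lfloor n/2\rfloor$ examples, and write
$L_D(p_S)=1-\E_{(x,y)\sim D}\,p(y\mid S,x)$. Proposition~\ref{prop:loo} and
exchangeability give
\[
  \E L_D(p_S)\leq L_D(H)+K\gamma_{m+1}.
\]
We must turn $p$ into a deterministic rule. Let $b=\lceil\log_2n\rceil$. Choose rules
$A_u$, indexed by $u\in\{0,1\}^b$, so that for every $S$, $x$, and $y$, at least
$\lfloor2^bp(y\mid S,x)\rfloor$ values of $u$ have $A_u(S)(x)=y$. This is possible
because these integers sum over $y$ to at most $2^b$. Then
\begin{equation}\label{eq:rounding}
  2^{-b}\sum_uL_D(A_u(S))\leq L_D(p_S)+\frac1n.
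\end{equation}

We extract $u$ from the unused examples by von Neumann's method~\cite{vN51}. Fix a
linear order on $\X\times\Y$, and form $b$ blocks of $s=\lfloor n/(4b)\rfloor$
disjoint pairs of examples. In each block, take the first pair with unequal entries
and record which entry is larger. If every block has such a pair, the recorded string
$u$ is uniform and independent of $S$, and we output $A_u(S)$. Otherwise we output
the constant function equal to the first label of $S$. Let $\rho$ be the probability
that two independent examples from $D$ differ. The second case is independent of $S$
and has probability at most $b(1-\rho)^s$, and in that case the expected risk is at
most $\rho$. The resulting deterministic rule $A$ satisfies
\[
  L_{D,n}(A)-L_D(H)\leq K\gamma_{m+1}+\frac1n+b\rho(1-\rho)^s.
\]
The last term is at most $b/(s+1)\leq4b^2/n\lesssim n^{-1/2}$. As $\nu\geq1$, the
right-hand side is $\lesssim\gamma_n$.

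For completeness we recall the lower bounds, allowing infinite dimensions. Suppose
that $H$ realizes a cube on $k$ points. Make $x$ uniform on these points, and give
the two labels at the $i$th point probabilities $1/2\pm\sigma_i\alpha$, where
$\sigma$ is uniform in $\{-1,+1\}^k$ and $\alpha=\frac1{16}\min\{1,\sqrt{k/n}\}$. The
laws of the sample for two values of $\sigma$ that differ in one sign have
Kullback--Leibler divergence at most $16n\alpha^2/k\leq1/16$. By Pinsker's inequality
their total variation distance is at most $1/4$. At each point, any rule therefore
fails to predict the likelier label with probability at least $3/8$, and each failure
adds at least $2\alpha/k$ to the excess risk. Hence $\epsagn(n\mid H)\geq3\alpha/4$.
This is Assouad's argument, with the constants of~\cite{MDG26}.

Next suppose that $H$ realizes a pseudo-cube $W$ on $k\geq2$ points. Label them by a
uniformly random $w\in W$. Give each of the first $k-1$ points mass
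$\beta=\min\{1/k,1/(2n)\}$, and give the last point the remaining mass. For $i<k$,
the $i$th point is absent from the sample with probability at least $1/2$. In that
case, conditioning on $w_{-i}$ shows that any rule errs there with probability at
least $1/2$. Hence
\[
  \epsagn(n\mid H)\geq\frac{(k-1)\beta}4\geq\frac1{16}\min\left\{1,\frac kn\right\}.
\]
When $d=1$, the term $d/n$ is dominated by $\sqrt{\nu/n}$. The two estimates give the
lower bound in all cases. Theorem~\ref{thm:single} is proved, and with it
Theorem~\ref{thm:main}.
\end{proof}

\subsection{High-probability bounds}\label{sec:confidence}

Dughmi, Kalayci, and York~\cite{DKY24}, adapting~\cite{ACSZ23}, convert a
leave-one-out bound into a high-probability bound by two martingale arguments and a
validation step. We follow them, but replace the validation step, which would cost a
logarithm.

\begin{corollary}\label{cor:confidence}
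Let $n\geq3$ and $0<\delta<1/2$. There is a randomized algorithm that, for every $D$,
takes $n$ independent examples and returns a classifier $\widehat c\in\Y^\X$ such
that, with probability at least $1-\delta$,
\[
  L_D(\widehat c)-L_D(H)\lesssim\sqrt{\frac{\nu+\log(1/\delta)}n}+\frac dn.
\]
\end{corollary}

\begin{proof}
Put $m=\lfloor n/3\rfloor$, $\Lambda=\log(8/\delta)$, and $\kappa=\sqrt{\Lambda/m}$.
Fix $h\in H$ with $L_D(h)\leq L_D(H)+\kappa$. For $m<t\leq2m$, let
$S_t=(z_1,\ldots,z_{t-1})$ and
\[
  \xi_t=\one\{h(x_t)=y_t\}-p(y_t\mid S_t,x_t)\in[-1,1].
\]
Given $S_t$, the mean of $\xi_t$ is $L_D(p_{S_t})-L_D(h)$. Given instead the multiset
$\{z_1,\ldots,z_t\}$ and all later examples, its mean is at most $K\gamma_m$ by
Proposition~\ref{prop:loo}. Since $p$ is symmetric, the latter information determines
$\xi_{t'}$ for all $t'>t$. Apply the Azuma--Hoeffding inequality once forward and once
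backward in time. With probability at least $1-\delta/4$,
\begin{equation}\label{eq:suffix}
  \frac1m\sum_{t=m+1}^{2m}L_D(p_{S_t})\leq L_D(h)+K\gamma_m+3\kappa.
\end{equation}

Condition on the first $2m$ examples. Let $c_1,c_2,\ldots$ be independent copies of
$A_u(S_t)$, with $t$ and $u$ uniform. By~\eqref{eq:rounding}, their mean risk
$\overline L$ exceeds the left-hand side of~\eqref{eq:suffix} by at most $1/n$. Put
$\pi_i=\sqrt{(\Lambda+2\log i)/(2m)}$. Return the $c_i$ that minimizes $\pi_i$ plus
the empirical error on $m$ fresh examples. Only finitely many indices can compete,
since $\pi_i\to\infty$. By Hoeffding's inequality and a union bound, with probability
at least $1-\delta/2$,
\[
  L_D(\widehat c)\leq\min_i\bigl(L_D(c_i)+2\pi_i\bigr).
\]
The variable $R=1+(\overline L-L_D(c_1))/\kappa$ has mean one, so
$\sum_{k\geq0}\Prb(R\geq k)\geq1$. Some integer $k\geq0$ therefore has
$\Prb(R\geq k)\geq1/(2(k+1)^2)$. With probability at least $1-\delta/8$, there is an
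index $i\leq3(k+1)^2\Lambda$ with $L_D(c_i)\leq\overline L+(1-k)\kappa$. For this
index $\log i\leq2\Lambda+2k$, and so
$2\pi_i\leq\kappa\sqrt{10+8k}\leq(k+4)\kappa$. Thus
$L_D(\widehat c)\leq\overline L+5\kappa$, and~\eqref{eq:suffix} completes the proof.
\end{proof}

With the known lower bounds (see~\cite{CEH25,Pab26}), this shows that for
$\varepsilon$ and $\delta$ below a universal constant, the agnostic sample complexity
of $H$ is of order
\[
  \frac{d}{\varepsilon}+\frac{\nu+\log(1/\delta)}{\varepsilon^2}.
\]

\section{Conclusion}

Agnostic direct sums behave in exactly two ways. For a separated class, the number of
factors does not affect the rate. For every other class, learning $r$ copies to a
given small excess risk takes $r$ times as many examples as learning one, up to
universal constants. A rate separation like that of~\cite{MDG26} can therefore occur
only when one of the two classes is separated.

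At a fixed sample size, the cost of $r$ copies of a class that is not separated
depends on both of its dimensions $\nu$ and $d$. The ratio
$\epsagn(n\mid C^r)/\epsagn(n\mid C)$ has order $\sqrt r$ when $n\geq rd^2/\nu$, and
order $r$ when $rd\leq n\leq d^2/\nu$. The second range does occur, because there are
classes with $\nu=1$ and arbitrarily large $d$~\cite{BCDMY22}.

\end{document}
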